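# Private Approximation Algorithms from Non-Private Ones, with Almost Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any approximation algorithm for weighted correlation clustering can be made differentially private by running it on a synthetic graph. We give a polynomial-time reduction that works for every problem with a linear objective. Suppose there are $e^d$ solutions, polynomially many possible constraints and total weight $m$. For any constants $\gamma,c>0$, a constant-factor approximation algorithm yields a private one with additive error $\gamma m+O(d^{1+c}/\epsilon)$. The exponent of $d$ cannot be below $1$. The ratio is unchanged for algorithms that round a convex relaxation, and is at most squared for arbitrary algorithms. The main tool is a subsampling procedure that stabilizes any vector-valued black box. It also converts robust estimators into private ones in polynomial time, with almost the same sample size.

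## 1 Introduction

Many optimization problems have the following form. There is a public list of $N$ possible constraints, the input assigns a non-negative weight to each, and we seek a solution that violates little weight or satisfies much of it. In correlation clustering, solutions are partitions of $n$ nodes, and a constraint asks that two nodes be together or apart. Other examples are clustering with constraints on $r$ nodes at a time, constraint satisfaction, ranking and tree reconstruction.

When the weights describe individuals, one wants the solution to be differentially private (DP) [DMNS06]. If there are $e^d$ solutions, the exponential mechanism [MT07] has additive error $O(d/\epsilon)$, but in general it needs exponential time. Since [GLM+10], efficient private approximation algorithms have mostly been designed one problem at a time.

Correlation clustering is a case where a reduction is available. Bun, Eliáš and Kulkarni [BEK21] release a synthetic graph and run an arbitrary approximation algorithm on it. Liu [Liu22] showed that this changes the cost of each clustering by only $\tilde O(\sqrt{mn/\epsilon})$, where $m$ is the total weight. This is at most $\gamma m+\tilde O(n/\epsilon)$ for any constant $\gamma$, so the reduction is useful at nearly the same input size as the exponential mechanism.

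That reduction depends on the semidefinite relaxation of the cut norm, which is special to pairwise constraints. With constraints on $r$ nodes, adding noise to each weight costs about $n^{(r+1)/2}/\epsilon$, although $d$ is still $n\ln n$. It also creates negative weights, on which approximation algorithms lose their guarantees. We ask whether the existence of an approximation algorithm is by itself enough.

### 1.1 Our Contributions

We show that it is. In the two informal statements, all sizes, $1/\epsilon$ and $1/\delta$ are polynomial in $d$.

**Theorem 1.1 (Informal).** *Fix $\alpha,\gamma,c>0$. If a problem with $e^d$ solutions has a polynomial-time $\alpha$-approximation algorithm, then it has a polynomial-time $(\epsilon,\delta)$-DP algorithm with*
$$\mathrm{cost}\le \alpha^2\cdot\mathrm{OPT}+\gamma m+O(d^{1+c}/\epsilon).$$
*If the ratio $\alpha$ is proved against an efficiently solvable relaxation, then $\alpha^2$ can be replaced by $\alpha$. The same holds for maximization.*

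The term $d/\epsilon$ is necessary for small $\gamma$. Take $d$ Boolean variables, each fixed by a constraint of weight $1/\epsilon$. Then $\mathrm{OPT}=0$, but for $\delta\ll\epsilon$ group privacy forces a constant fraction of the variables to be wrong.

For partitions, orderings, trees or labelings of $n$ nodes, with constraints of any fixed arity, the last term is $n^{1+c}/\epsilon$. Its exponent does not grow with the arity. For maximization problems with $\mathrm{OPT}=\Omega(m)$, the term $\gamma m$ is absorbed into the ratio. Thus every constant ratio obtained for such a problem by LP or SDP rounding can be approached privately, and every approximation scheme remains an approximation scheme.

Our main tool also applies to statistics.

**Theorem 1.2 (Informal).** *Suppose a polynomial-time estimator of a parameter in $\mathbb R^d$ uses $b\ge d$ samples and tolerates a constant fraction of corruptions. Then a polynomial-time $(\epsilon,\delta)$-DP estimator achieves three times its Euclidean error with $O(b^{1+c}/\epsilon)$ samples.*

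Sample-and-aggregate [NRS07] needs about $b\sqrt d/\epsilon$ samples here. The known black-box reductions from privacy to robustness [HKMN23, AUZ23] are not efficient in general.

The results have limits. The exponent of the running time depends on the fixed constants. We do not know whether $\alpha^2$ is necessary for arbitrary algorithms. The term $\gamma m$ matters when $\mathrm{OPT}\ll m$, and for clustering ordinary graphs the specialized results remain stronger.

### 1.2 Our Techniques

Let $f$ map data sets into a Euclidean unit ball, and average it over a random subsample of rate $p$. By Parseval's identity, the squared influences of the items on this average sum to $O(p)$. Most items are therefore harmless, but DP must protect all of them.

We start from the accounting in Liu's pivot algorithm [Liu22]. There, each "hesitant" test that endangers an edge also removes part of the graph around it, so few such tests occur. Similarly, we run many steps, delete an item once its accumulated influence is large, and average over the steps.

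The difficulty is that deletions depend on the data. Two items may be influential only together, so one item can cause the deletion of others, and the effect can cascade. We stop this by forbidding small *sets* of items from appearing together in the subsample. Larger sets are forbidden at much lower thresholds, before they can noticeably affect smaller ones. We sample from a hypergraph version of Shearer's measure [She85]. Under it, forbidding a set exactly cancels the corresponding monomials of the average, and forbidding a set containing $e$ leaves the joint law of the other items unchanged.

For optimization, we use boosting to build synthetic data on which the given algorithm succeeds. Whenever it fails, we extract a test separating the synthetic data from the real data. Such tests can be released only on a small public pool of constraints, which limits the progress of one pass. We therefore recurse. A failed pass produces a better *secret* model of the data, and the next level treats that whole pass as a black box from which it privately draws a better pool. Constantly many levels suffice.

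### 1.3 More Related Work

Near-linear additive error is known for correlation clustering on complete graphs [CFL+22] and for cut release with relative error [EKK+26, LM26]. The shifting mechanism [CDFZ26] handles several cut problems by perturbing an exact solver. Private Max-CSP is studied in [DLM+26]. Oracle-efficient private algorithms [NRW19, VTB+20] use exact optimization oracles, and their error depends polynomially on the dimension or on the size of a separator set.

Charging privacy to individual items appears in [GLM+10, KMS21, FZ21, EKK+26]. Blanc [Bla23] used the small total leakage of subsampling for adaptive data analysis, where an average-case guarantee suffices. Privacy wrappers for real-valued black boxes are studied in [LRSS25]. Boosting against distinguishers follows [TTV09, HR10, GRU12].

### 1.4 Outline

Section 2 fixes notation. Section 3 develops the subsampling procedure. Sections 4 and 5 prove Theorems 1.1 and 1.2. The appendices prove four auxiliary lemmas.

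## 2 Preliminaries

**Definition 2.1 (Linear problem).** A problem is a finite set $\mathcal H\subseteq[-1,1]^N$ of solutions, each identified with its cost vector. An instance is $w\in\mathbb R_{\ge0}^N$ with $\|w\|_1\le m$, where $m$ is public. We write $w(h)=\sum_jw_jh_j$ and $\mathrm{OPT}(w)=\min_{h\in\mathcal H}w(h)$. Instances are *neighboring* if $\|w-w'\|_1\le1$.

We use the same notation for multisets and distributions on $[N]$, and put $\|u\|_{\mathcal H}=\max_{h\in\mathcal H}|u(h)|$.

**Definition 2.2 (Approximation).** An algorithm $A$ is an *$\alpha$-approximation* if $\mathbb E\,y(A(y))\le\alpha\,\mathrm{OPT}(y)$ for every multiset $y$. It is *certified* if there is a polynomial-time function $v$, changing by $O(1)$ when one constraint is added, such that
$$\mathbb E\,y(A(y))\le v(y)\le\alpha\,\mathrm{OPT}(y).$$

Minimization corresponds to costs in $[0,1]$ and $\alpha\ge1$. Maximization corresponds to costs in $[-1,0]$ and $0<\alpha\le1$. An algorithm that rounds a relaxation with bounded costs is certified, with $v$ equal to $\alpha$ times the value of the relaxation.

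**Definition 2.3 (Differential privacy).** Random variables $X,Y$ are *$(\epsilon,\delta)$-close* if $\Pr[X\in E]\le e^\epsilon\Pr[Y\in E]+\delta$ for every event $E$, and likewise with $X,Y$ exchanged. An algorithm is $(\epsilon,\delta)$-DP if its outputs on neighboring inputs are $(\epsilon,\delta)$-close.

Throughout, $M$ is a sufficiently large public size parameter and $L=\lceil\ln^2M\rceil$. The notation $\tilde O$ hides constant powers of $L$. Constants may depend on the fixed parameters of the theorem being proved. *Negligible* means $M^{-\omega(1)}$, and *w.o.p.* means except with negligible probability.

We write $X\approx_\epsilon Y$ for closeness with negligible $\delta$. This relation is preserved by post-processing and mixtures. The parameters $\epsilon$ add under chaining and adaptive composition, which we use polylogarithmically many times.

Our subroutines act on sets of distinct *items*. Such a subroutine is *$\epsilon$-private* if its outputs on $W$ and $W-e$ are always $\approx_\epsilon$. A *$p$-sample* of a set contains each item independently with probability $p$. By the Gaussian mechanism, noise of standard deviation $L^5s$ per coordinate makes two vectors at Euclidean distance at most $s$ satisfy $\approx_{L^{-4}}$.

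The next two lemmas are proved in Appendix A.

**Lemma 2.4.** *Two processes flip coins adaptively. Given the same history, their $i$-th coins have biases $a_i,a_i'\in(0,1/2]$. Let $s_i=|\ln(a_i/a_i')|$. If every history satisfies $\max_i s_i\le L^{-5}$ and $\sum_ia_is_i^2\le L^{-10}$, then the transcripts are $\approx_{L^{-4}}$.*

**Lemma 2.5.** *Let $V_0\subseteq V$ be random sets. Suppose that, conditioned on any $V_0$, the set $V\setminus V_0$ is nonempty with probability at most $2\epsilon$ and has size at most $L$ w.o.p. Then the outputs of an $L^{-2}$-private algorithm on $V$ and $V_0$ are $\approx_{O(\epsilon/L)}$.*

## 3 Stable Subsampling

For a distribution $\pi$ on sets, let $\pi^{-e}$ be the law of $S-e$ for $S\sim\pi$. The following theorem assumes nothing about the sensitivity of $f$.

**Theorem 3.1.** *Fix $c_0>0$. Let $p=M^{-c_0}$ and $J,|W|\le M^{O(1)}$, and let $f$ map finite sets into a Euclidean unit ball. Algorithm 1 outputs a random distribution $\pi$ on subsets of $W$ with these properties for every $e\in W$.*

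1. *If $\pi'$ is its output on $W-e$, then $\pi^{-e}\approx_{L^{-4}}\pi'$.*
2. *We have $\pi(e\in S)\le p$, and w.o.p. $\|\mathbb E_\pi f-\mathbb E_{\pi^{-e}}f\|\le\sqrt{3/J}$.*
3. *One can couple $S\sim\pi$ with a $p$-sample $S^0$ of $W$ so that w.o.p. $|S\triangle S^0|\le\tilde O(p^2J+1)$.*

The algorithm maintains a family of *marks*, which are nonempty subsets of $W$ of size at most $K$. A set is *free* if it contains no mark. The following lemma, proved in Appendix B, supplies the sampling distribution.

**Lemma 3.2.** *Suppose each item lies in at most $\Delta$ marks, and $0<u\le1/(4K\Delta)$. For every $V\subseteq W$ there is a unique distribution $\mu_{V,u}$ on subsets $S$ of $V$ with*
$$\Pr[T\subseteq S]=u^{|T|}\,\mathbf 1[T\text{ is free}]\qquad\text{for all }T\subseteq V.$$

Fix $u=1/(4K\Delta)$, and suppose $p\le u/2$. Uniqueness gives three facts.

- Restricting $\mu_{V,p}$ to $V'\subseteq V$ gives $\mu_{V',p}$.
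- The measure factors over groups of items that share no mark.
- To draw from $\mu_{V,p}$, one may take a $(p/u)$-sample $V'$ of $V$ and then draw from $\mu_{V',u}$.

Write $f(S)=\sum_{T\subseteq S}f_T$ by Möbius inversion, and define
$$F(V)=\sum_{T\subseteq V\text{ free}}p^{|T|}f_T,\qquad \partial_TF(V)=\sum_{T'\subseteq T}(-1)^{|T'|}F(V\setminus T').$$
Under the hypothesis of Lemma 3.2, $F(V)=\mathbb E_{\mu_{V,p}}f$.

**Lemma 3.3.** *If $T$ is not free, then $\partial_TF(W)=0$. If $e\notin T$, then*
$$\partial_TF(W)-\partial_TF(W-e)=\partial_{T+e}F(W).\tag{1}$$
*If each item lies in at most $\Delta$ marks, then for every $k\ge1$,*
$$\sum_{|T|=k}\|\partial_TF(W)\|^2\le(2p/u)^k.\tag{2}$$

*Proof.* The derivative $\partial_TF(V)$ is the sum of $p^{|T'|}f_{T'}$ over free $T'$ with $T\subseteq T'\subseteq V$. This gives the first two claims.

For the last, put $p'=p/u$ and $g(V)=\mathbb E_{\mu_{V,u}}f$. Then $\|g\|\le1$, and $F(V)$ is the mean of $g$ over a $p'$-sample of $V$. Hence $\partial_TF(W)=(p'/(1-p'))^{|T|/2}\hat g(T)$, where $\hat g(T)$ is the $p'$-biased Fourier coefficient. Apply Parseval's identity. ∎

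We now set the parameters. Let $K$ be a constant with $Jp^K\le1$, and let $\eta=L^{-14}$. Order the pairs $(i,k)$ with $1\le i\le k\le K$ by increasing $k$, and then by increasing $i$. Put $\theta_{1,1}=1$, and let each later threshold $\theta_{i,k}$ be $\eta$ times the square of its predecessor. Thus
$$\theta_{i+1,k}=\eta\,\theta_{i,k}^2,\qquad\theta_{1,k+1}\le\eta\,\theta_{i,k}.\tag{3}$$
Let $\theta$ be the smallest threshold and $\Delta=3\cdot2^K/\theta$. Both $1/\theta$ and $1/u$ are $\tilde O(1)$. Finally, let
$$\psi(x)=\min\{1,\max\{0,2-x\}\},\qquad\rho(x)=\tfrac12e^{-L\psi(x)}.$$

> **Algorithm 1:** $\mathrm{Stabilize}(W,f,p,J)$
>
> Start with no marks. For $t=1,\dots,J$:
>
> 1. Let $\mu_t=\mu_{W,p}$ and $F_t=F$, for the current marks.
> 2. For $T\subseteq W$ with $1\le|T|\le K$, compute the loads
> $$\ell_t(T,k)=\sum_{s\le t}\ \sum_{T'\supseteq T,\ |T'|=k}\|\partial_{T'}F_s(W)\|^2,\qquad x_t(T)=\max_{|T|\le k\le K}\frac{\ell_t(T,k)}{\theta_{|T|,k}}.$$
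> 3. Mark each unmarked such $T$ independently with probability $\rho(x_t(T))$.
>
> Output $\pi=\frac1J\sum_t\mu_t$. If some step began with an item in more than $\Delta$ marks, output the point mass on $\emptyset$ instead.

In the analysis we use the formula for $\ell_t(T,k)$ with all $T$ and $k$. Loads never decrease with $t$.

**Definition 3.4 (Regular).** Step $t$ is *regular* if both of the following hold.

- Every mark $T$ placed at a step $s<t$ had $x_s(T)>1$.
- For every $T$, the sum of $\rho(x_s(T))$ over steps $s\le t$ that begin with $T$ unmarked is at most $L$.

Regularity is determined before the coins of step $t$ are flipped, and it implies regularity of the earlier steps.

**Lemma 3.5.** *W.o.p. all steps are regular. A regular step $t$ begins with each item in at most $\Delta$ marks, and has $x_t(T)\le3$ for all $T$.*

*Proof.* There are polynomially many coins, and a coin with $x_s(T)\le1$ succeeds with probability below $e^{-L}$. A fixed $T$ survives coins of total bias at least $L-1$ with probability at most $e^{1-L}$. A union bound proves the first claim.

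For the second, use induction on $t$. Each existing mark has $x_{t-1}(T)>1$. So the number of marks containing $e$ is at most
$$\frac1\theta\sum_{k\le K}\sum_{T\ni e}\ell_{t-1}(T,k)=\frac1\theta\sum_{k\le K}2^{k-1}\ell_{t-1}(\{e\},k)\le\Delta.$$
Thus (2) applies at all steps up to $t$, and each of them increases $x(T)$ by at most $2p/(u\theta)\le1/(4L)$. By Lemma 3.3, an increase occurs only while $T$ is unmarked. If $x_t(T)>3$, at least $4L$ such steps had $x_s(T)\ge2$. Each has bias $1/2$, contradicting regularity. ∎

### 3.1 Privacy Guarantee

Fix $e\in W$. For $V\subseteq W-e$, the value $F_t(V)$ depends only on marks avoiding $e$. For $T\not\ni e$, let $\ell_t'$ and $x_t'$ be the quantities that the algorithm on $W-e$ would compute from these marks. The key lemma says that $e$ barely affects the marking of other sets.

**Lemma 3.6.** *There are numbers $D_t(T)\ge0$, nondecreasing in $t$, such that at every regular step*
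$$|\psi(x_t(T))-\psi(x_t'(T))|\le D_t(T)\quad\text{and}\quad\sum_{T\not\ni e}D_t(T)^2=O(\eta).$$

*Proof.* Let $|T|=i\le k\le K$. Write $\ell_t(T,k)=a+\ell_t(T+e,k)$, where $a$ collects the sets $T'$ avoiding $e$. Both $\sqrt a$ and $\sqrt{\ell_t'(T,k)}$ are norms of vectors indexed by $(s,T')$. By (1) and the triangle inequality,
$$\Big|\sqrt a-\sqrt{\ell_t'(T,k)}\Big|\le\sqrt{\ell_t(T+e,k+1)}.$$
The function $\psi$ is monotone, $1$-Lipschitz in $x$, and $3$-Lipschitz in $\sqrt x$. So the first claim holds with
$$D_t(T)=\max_{i\le k\le K}\left(\frac{\ell_t(T+e,k)}{\theta_{i,k}}+3\sqrt{\frac{\ell_t(T+e,k+1)}{\theta_{i,k}}}\right).$$

There are constantly many pairs $(i,k)$, so we may bound each separately. We use $\sum_T\ell_t(T+e,k)\le2^k\ell_t(\{e\},k)$.

The first term vanishes if $i=k$. Otherwise Lemma 3.5 and (3) give
$$\sum_{|T|=i}\frac{\ell_t(T+e,k)^2}{\theta_{i,k}^2}\le\frac{3\theta_{i+1,k}}{\theta_{i,k}^2}\cdot2^k\ell_t(\{e\},k)=O(\eta).$$
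The squares of the second term sum to $O(\ell_t(\{e\},k+1)/\theta_{i,k})$. For $k<K$ this is $O(\theta_{1,k+1}/\theta_{i,k})=O(\eta)$. For $k=K$, (2) bounds it by $O(J(2p/u)^{K+1}/\theta)=\tilde O(p)\le\eta$. ∎

*Proof of Theorem 3.1, parts 1 and 2.* Define a hybrid process on $W$. At regular steps it marks sets avoiding $e$ with bias $\rho(x_t'(T))$. All its other coins follow Algorithm 1.

At a regular step, the logarithms of the true and hybrid biases differ by at most $LD_t(T)=O(L^{-6})$. Let $t^*$ be the last regular step of a history. The second regularity condition bounds the sum in Lemma 2.4 by
$$L\cdot L^2\sum_TD_{t^*}(T)^2=O(L^{-11}).$$
Hence the true and hybrid transcripts are $\approx_{L^{-4}}$. In particular, all hybrid steps are regular w.o.p.

While its steps are regular, the hybrid places marks avoiding $e$ exactly as the algorithm on $W-e$ does. By the restriction property, these marks and their times determine $\pi^{-e}$ by the same rule that determines $\pi'$. This proves part 1.

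Each $\mu_t$ includes $e$ with probability at most $p$. When all steps are regular, Cauchy–Schwarz gives
$$\|\mathbb E_\pi f-\mathbb E_{\pi^{-e}}f\|=\Big\|\frac1J\sum_t\partial_{\{e\}}F_t(W)\Big\|\le\sqrt{\ell_J(\{e\},1)/J}\le\sqrt{3/J}.\qquad∎$$

### 3.2 Utility Analysis

*Proof of Theorem 3.1, part 3.* Suppose all steps are regular. By (2), the number of marks placed before the last step is at most
$$\frac1\theta\sum_{k\le K}\sum_T\ell_J(T,k)\le\frac J\theta\sum_{k=1}^K(4p/u)^k=\tilde O(pJ).$$
Let $B$ be their union. Under every $\mu_t$, the set $S\setminus B$ is a $p$-sample of $W\setminus B$. Add an independent $p$-sample of $B$ to obtain $S^0$. The set $S\cap B$ is contained in a $(p/u)$-sample of $B$. A Chernoff bound now gives $|S\triangle S^0|=\tilde O(p|B|+1)$ w.o.p. If some step is irregular, draw $S^0$ independently. ∎

**Running time.** To sample from $\mu_t$, take a $(p/u)$-sample of $W$ and join two items if they share a mark. A component of size at least $s=\lceil\ln M\rceil$ appears with probability at most $|W|(3K\Delta p/u)^s$, which is negligible. Smaller components are sampled by enumeration.

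Suppose $f(S)$ has polynomial dimension and is the mean of a bounded output of a polynomial-time algorithm. Then the polynomially many values $F_t(W\setminus T)$ can be estimated to any inverse-polynomial accuracy w.o.p. The biases are Lipschitz in these values, with polynomial constants. So for any constant $C$, Algorithm 1 can be simulated in polynomial time within total variation distance $M^{-C}$.

## 4 General Problems

**Theorem 4.1.** *Fix $\alpha>0$ and $\gamma,c\in(0,1)$. Let $\epsilon,\delta\in(0,1/2)$, $d\ge\max\{1,\ln|\mathcal H|\}$ and $M\ge\max\{N+1,d,1/\epsilon,1/\delta\}$. Let $A$ be a polynomial-time $\alpha$-approximation. Put $\alpha'=\alpha$ if $A$ is certified, and $\alpha'=\alpha^2$ otherwise. There is an $(\epsilon,\delta)$-DP algorithm, running in time polynomial in $M$ and the input length, whose output $h\in\mathcal H$ satisfies, with probability at least $1-1/M$,*
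$$w(h)\le\alpha'\,\mathrm{OPT}(w)+2\gamma m+O(dM^c/\epsilon).$$

Add a dummy constraint of cost zero so that $\|w\|_1=m$, and let $N$ count it. Neighbors are now at distance at most $2$. Put $D=w/m$. Call a distribution $\nu$ on $[N]$ *good* if
$$\mathbb E_{y\sim\nu^b}D(A(y))\le\alpha'\,\mathrm{OPT}(D)+\gamma,$$
where $b$ is given by the next lemma. The lemma, proved in Appendix B, is our only use of the approximation guarantee.

**Lemma 4.2.** *There are $b=O(d)$, a constant $\sigma\in(0,1)$, and efficiently estimable tests $\phi_{x,y}\in[0,1]^N$ for $x,y\in[N]^b$, none depending on $w$, with the following property. If $\|D'-D\|_{\mathcal H}\le\sigma$ and $\nu$ is not good, then*
$$\mathbb E_{x\sim D'^b,\ y\sim\nu^b}\big[\nu(\phi_{x,y})-D'(\phi_{x,y})\big]\ge\sigma.$$

Let $\Phi$ consist of these tests and the zero vector, so $\ln|\Phi|=\tilde O(d)$. Items will be labeled copies of constraints, and $D_S$ denotes the empirical distribution of a set $S$ of items. Define
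$$\phi(S,\nu)=\mathbb E_{x\sim D_S^b,\ y\sim\nu^b}\,\phi_{x,y},\qquad\phi(\emptyset,\nu)=0.$$

The parameters are
$$\beta=\frac\sigma2,\quad R=\Big\lceil\frac{c\ln M}{4\beta}\Big\rceil,\quad G=\beta R,\quad g=\frac{\sigma G}2,\quad I=\Big\lceil\frac{32}{c\sigma}\Big\rceil,$$
$$p=M^{-c/(4I)},\qquad n_0=\lceil de^{2G}\rceil,\qquad n_i=n_0p^{-2i}.$$
Then $I$ is constant, $Ig\ge4\ln M$, $d\le pn_0$ and $n_I=O(dM^c)$.

Let $\chi(x)=\min\{1,e^{L(Lx-1)}\}$. It equals $1$ for $x\ge1/L$, is at most $2Lx+e^{-L/2}$ for $x\ge0$, and has an $L^2$-Lipschitz logarithm. Below, $a$ ranges over $1,\frac12,\dots,2^{-\lceil\log_22N\rceil}$.

Algorithm 2 returns a *list* of distributions and a further distribution $q$, called its *model*. Only the list is released.

> **Algorithm 2:** $\mathrm{Release}_i(V)$
>
> If $i=0$, return the empty list and the uniform model. Otherwise:
>
> 1. Let $W$ be a $p$-sample of $V$.
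> 2. Define $\xi_{j,a}(S)=\Pr[q_j'\ge a]$, where $q'$ is the model of $\mathrm{Release}_{i-1}(S)$. Put $f=(\sqrt{a/2}\;\xi_{j,a})_{j,a}$ and $\pi\leftarrow\mathrm{Stabilize}(W,f,p,3n_0L^{14})$.
> 3. Put $\lambda_{j,a}=\frac a2\chi(\mathbb E_\pi\xi_{j,a})$ and $\lambda_j=\sum_a\lambda_{j,a}$. For each $(j,a)$, flip $n_0$ coins of bias $\lambda_{j,a}$. Each success adds a copy of $j$ to the *pool* $P$.
> 4. Draw $S\sim\pi$, and start the list with the list of $\mathrm{Release}_{i-1}(S)$.
> 5. If $P$ is empty, set all $\phi_t=0$. Otherwise, for $t=1,\dots,R$:
>    - Append to the list the distribution $\nu_t$ on $P$ proportional to $\exp(-\beta\sum_{s<t}\tilde\phi_s)$.
>    - Put $f_t(S)=\phi(S,\nu_t)|_P/\sqrt{|P|}$ and $\pi_t\leftarrow\mathrm{Stabilize}(W,f_t,p,|P|L^{16})$.
>    - Put $\phi_t=\mathbb E_{S\sim\pi_t}\phi(S,\nu_t)$. Let $\tilde\phi_t$ be $\phi_t|_P$ plus independent Gaussian noise of standard deviation $2L^{-3}$.
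> 6. Put $\omega=\exp(-\beta\sum_t\phi_t)$, coordinatewise. Return the list and the model
> $$q_j=\frac1{2N}+\frac{\lambda_j\omega_j}{2\lambda(\omega)}.$$

Since $\sum_{a\le q_j'}a/2\le q_j'$, we have $\sum_{j,a}\frac a2\xi_{j,a}\le1$. Therefore $\|f\|\le1$ and
$$\textstyle\sum_j\lambda_j\le3L,\qquad\text{so that }|P|\le6Ln_0\text{ w.o.p.}\tag{4}$$

### 4.1 Privacy Guarantee

**Lemma 4.3.** *The list of $\mathrm{Release}_i$ is $2i(R+1)L^{-4}$-private. In particular, that of $\mathrm{Release}_I$ is $L^{-3}$-private.*

*Proof.* We use induction on $i$. After coupling line 1, it suffices to compare $W$ with $W-e$.

Fix $\pi$ satisfying part 2 of Theorem 3.1, and compare lines 3 and 4 run with $\pi$ and with $\pi^{-e}$. Let $z_{j,a}$ be the change in the mean of $\xi_{j,a}$. Then $|z_{j,a}|\le p$, so the logarithm of each bias changes by at most $L^2p\le L^{-5}$. The sum in Lemma 2.4 is at most
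$$n_0L^4\sum_{j,a}\tfrac a2z_{j,a}^2=n_0L^4\|\mathbb E_\pi f-\mathbb E_{\pi^{-e}}f\|^2\le L^{-10}.$$
So the pools are $\approx_{L^{-4}}$. The recursive lists are computed from $S$ and $S-e$, and the induction hypothesis applies to them. By part 1, replacing $\pi^{-e}$ with the output on $W-e$ costs another $L^{-4}$.

In line 5, $f_t$ depends only on the pool and the earlier noisy tests. By part 2, replacing $\pi_t$ with $\pi_t^{-e}$ moves $\phi_t|_P$ by at most $\sqrt3L^{-8}$ w.o.p. The Gaussian mechanism and part 1 make each round $2L^{-4}$-private. Composing the rounds finishes the induction. ∎

### 4.2 Utility Analysis

Let $\zeta_i=(I-i+1)p^{1/3}$. Call $V$ *$i$-admissible* if $|V|=(1\pm\zeta_i)n_i$ and $\|D_V-D\|_{\mathcal H}\le\zeta_i$. We first show that stabilized subsamples remain representative.

**Lemma 4.4.** *Let $V$ be $i$-admissible with $i\ge1$. Run $\mathrm{Release}_i(V)$, and draw $S$ from $\pi$ or from one of the $\pi_t$. Let $\Psi\subseteq[-1,1]^N$ be fixed in advance, with $\ln|\Psi|=\tilde O(pn_{i-1})$. Then w.o.p. $S$ is $(i-1)$-admissible and $|D_S(\phi)-D_V(\phi)|=\tilde O(\sqrt p)$ for all $\phi\in\Psi$.*

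*Proof.* Add $\mathcal H$ and the all-ones vector to $\Psi$. This is allowed because $d\le pn_0$. Apply part 3 of Theorem 3.1, conditioned on $W$ and the earlier history. Unconditionally, $S^0$ is a $p^2$-sample of $V$, of expected size $(1\pm\zeta_i)n_{i-1}$.

By Bernstein's inequality and a union bound, w.o.p. every sum $\sum_{j\in S^0}\phi_j$ is within $\tilde O(n_{i-1}\sqrt p)$ of its mean. By (4), $J=\tilde O(n_0)$ w.o.p. So passing from $S^0$ to $S$ changes these sums by only $\tilde O(p^2n_0+1)$. Both claims follow. ∎

For $\mathrm{Release}_i(V)$, let $s_i(V)$ be the probability that its list contains a good distribution, and define
$$\mathrm{loss}_i(V)=\mathbb E\,D_V(\ln(1/q))\in[0,\ln2N].$$
The next lemma shows that each level either finds a good distribution or improves the model.

**Lemma 4.5.** *For every $i$-admissible $V$,*
$$\mathrm{loss}_i(V)\le\ln N-i\big(g/2-2G\,s_i(V)\big).$$

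*Proof.* The case $i=0$ is immediate. For $i\ge1$, put $X=\beta\sum_tD_V(\phi_t)\in[0,G]$. By line 6,
$$D_V(\ln(1/q))\le\ln2+D_V(\ln(1/\lambda))+\ln\big(e^X\lambda(\omega)\big).\tag{5}$$
We bound the last two terms in turn.

*The vector $\lambda$ inherits the previous loss.* Let $S\sim\pi$, and let $q'$ be the model of $\mathrm{Release}_{i-1}(S)$. Fix $\pi$ and $j$. Let $a^*$ be the largest $a$ with $\Pr[q_j'\ge a]\ge1/L$, which exists because $q_j'\ge1/(2N)$. Then $\lambda_j\ge a^*/2$, while $q_j'<2a^*$ with probability at least $1-1/L$. Hence
$$\ln(1/\lambda_j)\le\mathbb E[\ln(1/q_j')\mid\pi]+3.$$

The recursive call depends on $S$ only through the subsample $W'$ taken in its first line, and $|W'|\le4pn_{i-1}$ w.o.p. Consider the vectors $\mathbb E[\ln(1/q')\mid W']/\ln2N$, over all $W'\subseteq V$ of at most this size. They form a family to which Lemma 4.4 applies. (For $i=1$ there is a single vector.) Therefore
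$$\mathbb E\,D_V(\ln(1/q'))\le\mathbb E\,\mathrm{loss}_{i-1}(S)+o(1).$$
Line 4 gives $\mathbb E\,s_{i-1}(S)\le s_i(V)$, and $S$ is admissible w.o.p. By induction,
$$\mathbb E\,D_V(\ln(1/\lambda))\le\ln N-(i-1)\big(g/2-2G\,s_i(V)\big)+4.\tag{6}$$

*Failed rounds improve the loss.* Suppose that $P$ is nonempty and no $\nu_t$ is good. Apply Lemma 4.4 with $\Psi=\Phi$. By Markov's inequality, w.o.p. each $\pi_t$ gives negligible mass to sets violating its conclusion. Lemma 4.2 with $D'=D_S$ then yields
$$\nu_t(\phi_t)\ge D_V(\phi_t)+\sigma-o(1).$$
Let $Z_t=\sum_{j\in P}\exp(-\beta\sum_{s\le t}\phi_s(j))$. W.o.p. all noise values are at most $L^{-2}$ in absolute value. The weights defining $\nu_t$ are then within a factor $1+o(1)$ of the summands of $Z_{t-1}$. Using $e^{-\beta x}\le1-\beta x+\beta^2/2$ on $[0,1]$, we get
$$Z_t\le Z_{t-1}\exp\big(-\beta D_V(\phi_t)-\beta\sigma/2\big).$$
Thus $e^XZ_R\le|P|e^{-g}$. This also holds when $P$ is empty.

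Next we pass from the pool to $\lambda$. By sampling, every vector in $\mathrm{conv}\,\Phi$ is within $1/G$ in each coordinate of an average of $O(G^2\ln 2N)$ members of $\Phi$. So $\omega$ is within a factor $e$ of some member of a fixed family of $\exp(\tilde O(d))$ vectors in $[0,1]^N$. For a fixed member $\omega'$, independence of the pool coins gives
$$\mathbb E\Big[\exp\Big(-\sum_{j\in P}\omega'_j\Big)\ \Big|\ \pi\Big]\le\exp\big(-n_0\lambda(\omega')/2\big).$$
By Markov's inequality and a union bound, w.o.p. $n_0\lambda(\omega)\le O(Z_R)+\tilde O(d)$. This holds however $\omega$ depends on the pool. With (4) and $n_0\ge de^{2G}$, we obtain
$$e^X\lambda(\omega)\le O(Le^{-g})+\tilde O(e^{-G})=\tilde O(e^{-g}).$$

In every case $e^X\lambda(\omega)\le3Le^G$. Some $\nu_t$ is good with probability at most $s_i(V)$, so
$$\mathbb E\ln\big(e^X\lambda(\omega)\big)\le-g+2G\,s_i(V)+O(\ln L).\tag{7}$$
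Substitute (6) and (7) into (5). Since $g=\Theta(\ln M)$, the terms of order $\ln L$ total at most $g/2$. ∎

*Proof of Theorem 4.1.* If $m<n_I/\epsilon$, any fixed solution meets the bound. Otherwise, form $V$ by taking $\mathrm{Poisson}(n_Iw_j/m)$ consecutively numbered copies of each constraint $j$. By Bernstein's inequality, $V$ is $I$-admissible w.o.p.

Run $\mathrm{Release}_I(V)$ independently $L$ times. For each listed $\nu$, compute $L$ independent candidates $A(y)$ with $y\sim\nu^b$. Select one candidate by the $(\epsilon/2)$-DP exponential mechanism with cost $w(h)$.

*Accuracy.* The loss is non-negative and $Ig\ge4\ln N$. So Lemma 4.5 gives $s_I(V)\ge g/(8G)=\sigma/16$, and w.o.p. some listed distribution is good. By Markov's inequality, each of its candidates has $D(h)\le\alpha'\mathrm{OPT}(D)+2\gamma$ with probability at least $\gamma/2$. Hence such a candidate exists w.o.p. The selection adds $\tilde O(1/\epsilon)$ to the cost w.o.p.

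*Privacy.* By Lemma 4.3, the lists are jointly $L^{-2}$-private. For neighbors $w,w'$, let $V_0$ be the sample for their coordinatewise minimum. The sample for either input adds to $V_0$ an independent Poisson number of items, with mean at most $2n_I/m\le2\epsilon$. Two applications of Lemma 2.5 show that the candidates are $\approx_{\epsilon/2}$. Compose this with the selection.

*Running time.* The recursion has constant depth and polynomial branching. Estimate all expectations to a sufficiently small inverse-polynomial accuracy, as in Section 3. Define $f$ in line 2 by the implemented recursive call, which is allowed because Theorem 3.1 holds for every $f$. The estimates change the law of the marks, pool and noisy tests by at most $M^{-3}$ in total variation, and the model by a factor $1+o(1)$. The analysis absorbs these errors, since $\delta\ge1/M$. ∎

## 5 Robust Estimators

Here data sets are neighboring if one record is replaced.

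**Theorem 5.1.** *Fix $c,\kappa\in(0,1)$. Let $\epsilon,\delta\in(0,1/2)$ and $M\ge\max\{b,d,1/\epsilon,1/\delta\}$. Consider a family of distributions, each with a parameter $\vartheta\in\mathbb R^d$ of norm at most $Mr$. Suppose a polynomial-time estimator is within distance $r$ of $\vartheta$ with probability $1-1/M$, given $b$ independent samples of which an adversary may replace $\kappa b$. Then a polynomial-time $(\epsilon,\delta)$-DP estimator is within distance $3r$ with probability $1-M^{-\Omega(1)}$, given $\lceil(b+d)M^c/\epsilon\rceil$ samples.*

*Proof.* Let $W$ be an $\epsilon$-sample of the indexed records, and let $p=M^{-c/2}$. We maintain a public ball with center $z$ and radius $s$, initially $z=0$ and $s=Mr$. While $s>3r$, do the following.

1. Define $f(S)$ as follows. Run the estimator on $b$ random distinct records of $S$, project onto the ball, subtract $z$, divide by $s$, and take the expectation. Put $f(S)=0$ if $|S|<b$.
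2. Compute $\pi\leftarrow\mathrm{Stabilize}(W,f,p,dL^{14})$.
3. Replace $z$ by $z+s(\mathbb E_\pi f+Y)$, where $Y$ has independent Gaussian coordinates of standard deviation $2L^{-2}/\sqrt d$. Then halve $s$.

Each of the $O(\ln M)$ rounds is $2L^{-4}$-private, by Theorem 3.1 and the Gaussian mechanism. Two applications of Lemma 2.5 give $(\epsilon,\delta)$-DP.

For accuracy, suppose the ball contains $\vartheta$. By part 3 of Theorem 3.1, $S\sim\pi$ differs w.o.p. in $\tilde O(d)$ records from an i.i.d. sample of size $\Theta((b+d)M^{c/2})$. Random $b$-tuples from the two sets can therefore be coupled to differ in $bM^{-\Omega(1)}$ positions on average. By Markov's inequality and robustness, the estimator errs by more than $r$ with probability $M^{-\Omega(1)}$.

By Markov's inequality again, with probability $1-M^{-\Omega(1)}$ its conditional failure probability given $\pi$ is $o(1)$. Projection does not increase the distance to $\vartheta$, and $\|Y\|=o(1)$ w.o.p. So the new center is within $r+o(s)\le s/2$ of $\vartheta$. A union bound over the rounds completes the proof. ∎

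## A More Preliminaries

*Proof of Lemma 2.4.* Take either process as the reference, and let $r_i$ be the likelihood ratio of the $i$-th coin. Then $|r_i-1|\le2s_i$ on a success, and $|r_i-1|\le4a_is_i\le2s_i$ on a failure. Under the reference process and given the history, $\mathbb Er_i=1$ and $\mathbb E(r_i-1)^2=O(a_is_i^2)$.

Put $k=L^5$, so $k|r_i-1|\le2$. Taylor's theorem gives $\mathbb Er_i^{k+1}\le\exp(Ck^2a_is_i^2)$ for an absolute constant $C$. Thus $\prod_ir_i^{k+1}e^{-Ck^2a_is_i^2}$ is a supermartingale, and $\mathbb E(\prod_ir_i)^{k+1}\le e^C$. This is the $k$-th moment of $\prod_ir_i$ under the other process. By Markov's inequality, the privacy loss exceeds $L^{-4}$ with probability at most $e^{C-L}$. ∎

*Proof of Lemma 2.5.* Condition on $V_0$. By group privacy, adding at most $L$ items changes the probability of an event by a factor within $e^{\pm1/L}$, up to a negligible additive term. Items are added with probability at most $2\epsilon$, so the overall factor is $1\pm O(\epsilon/L)$. ∎

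## B Omitted Proofs

### B.1 Proof of Lemma 3.2

The argument is the usual induction for the local lemma. See [GMP+24] for sharper bounds.

For a family $\mathcal F$ of nonempty sets, let $Z_{\mathcal F}(V)$ be the sum of $(-u)^{|T|}$ over all $T\subseteq V$ containing no member of $\mathcal F$. For free $S$, put $\mathcal F/S=\{E\setminus S:E\in\mathcal F\}$. This family obeys the same size and degree bounds.

Inclusion–exclusion determines a unique signed measure of total mass one with the required moments. It gives mass zero to sets that are not free, and mass $u^{|S|}Z_{\mathcal F/S}(V\setminus S)$ to a free set $S$. It therefore suffices to show that, for all families obeying the bounds and all $v\in V$,
$$0<(1-2u)Z_{\mathcal F}(V-v)\le Z_{\mathcal F}(V)\le Z_{\mathcal F}(V-v).$$

Use induction on $|V|$, starting from $Z_{\mathcal F}(\emptyset)=1$. If $\{v\}\in\mathcal F$, then $Z_{\mathcal F}(V)=Z_{\mathcal F}(V-v)$. Otherwise
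$$Z_{\mathcal F}(V)=Z_{\mathcal F}(V-v)-uZ_{\mathcal F/v}(V-v).$$
Obtain $V'$ from $V-v$ by removing the at most $K\Delta$ items that share a member of $\mathcal F$ with $v$. The two families have the same free subsets of $V'$. By induction,
$$0<Z_{\mathcal F/v}(V-v)\le Z_{\mathcal F/v}(V')=Z_{\mathcal F}(V')\le(1-2u)^{-K\Delta}Z_{\mathcal F}(V-v)\le2Z_{\mathcal F}(V-v).$$
This proves the claim. ∎

### B.2 Proof of Lemma 4.2

Let $\bar A(y)$ be the mean cost vector of $A(y)$, and let $\tau=\sqrt{2(d+1)/b}$. By Hoeffding's maximal inequality, $\mathbb E\|y/b-\nu\|_{\mathcal H}\le\tau$. Also $\mathbb E\,\mathrm{OPT}(y)\le b\,\mathrm{OPT}(\nu)$. Hence
$$\mathbb E\,\nu(\bar A(y))\le\mathbb E\,y(\bar A(y))/b+\tau\le\alpha\,\mathrm{OPT}(\nu)+\tau,\tag{8}$$
and the same holds for $x$ and $D'$.

**Arbitrary algorithms.** Put $\phi^0=\alpha\bar A(x)-\bar A(y)$. Since $\nu(\bar A(x))\ge\mathrm{OPT}(\nu)$, (8) gives $\mathbb E\,\nu(\phi^0)\ge-\tau$. Applying (8) to $D'$ as well, we get
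$$\mathbb E[\nu(\phi^0)-D'(\phi^0)]\ge\mathbb E\,D'(\bar A(y))-\alpha'\,\mathrm{OPT}(D')-(1+\alpha)\tau,\tag{9}$$
with $\alpha'=\alpha^2$.

**Certified algorithms.** We use a hybrid argument. Let $z_t$ be the multiset $\{y_1,\dots,y_{t-1},x_{t+1},\dots,x_b\}$, and define
$$\psi_j=\frac1b\sum_{t=1}^b\big(v(z_t+j)-v(z_t)\big),\qquad\phi^0=\psi-\bar A(y).$$
The expectations telescope:
$$\mathbb E[\nu(\psi)-D'(\psi)]=\frac{\mathbb E\,v(y)-\mathbb E\,v(x)}b\ge\frac{\mathbb E\,y(\bar A(y))}b-\alpha\,\mathrm{OPT}(D').$$
With the first inequality in (8), this gives (9) for $\alpha'=\alpha$.

In both cases $\|\phi^0\|_\infty\le C$ for a constant $C\ge1$. If $\nu$ is not good and $\|D'-D\|_{\mathcal H}\le\sigma$, the right side of (9) is at least $\gamma-(1+\alpha')\sigma-(1+\alpha)\tau$. Choose $b=O(d)$ and a constant $\sigma\le\gamma/(4C)$ so that this is at least $\gamma/2$. Then $\phi_{x,y}=(C+\phi^0)/(2C)$ has the required property. ∎
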